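# How Many Samples Reveal Block Heterogeneity? Sharp Bounds for Gaussian Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. [1] propose choosing between SGD and Adam by the Jensen–Shannon (JS) distance between the Hessian spectra of parameter blocks, estimated on one batch. We determine how small this batch can be for least squares with Gaussian features, when blocks have large dimension $d$ and eigenvalues in a fixed interval $[1,K]$.

(i) With $n\le d^2$ samples, the minimax Wasserstein error for a blockwise spectrum is
$$\Theta\!\left(\frac{\log(1+\sqrt{d/n})}{\log d}\right).$$
Up to constants, this is also the finest smoothing width at which equal spectra can be told from spectra that are far apart in JS.

(ii) For two fixed spectral distributions with unknown eigenvectors, whose first differing moment has order $k\ge3$, the threshold batch size is $d^{1-2/k}$. If their means or variances differ, a constant batch suffices.

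The lower bounds hold for every procedure, however much computation it uses.

## 1 Introduction

Zhang et al. [1] link the advantage of Adam on Transformers to *block heterogeneity*, meaning that different parameter blocks have very different Hessian spectra. They turn this into a diagnostic, $JS^0$, which averages the JS distance between smoothed blockwise spectra at initialization. To make it cheap, they reduce the batch from 1024 examples to 32, and they expect the cheaper version to scale to larger models [1, Section 3.4 and Appendix B].

This raises a question: **how large must the batch be before it contains the information that $JS^0$ is meant to measure?**

The issue is separate from the accuracy of the Lanczos method. We allow any computation on the batch, and we work in the block-diagonal quadratic model of [1, Section 4], generated by Gaussian data. Our contributions are as follows.

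- **The optimal resolution.** We find the minimax error of spectrum estimation, up to constants, for all $1\le n\le d^2$. Kong and Valiant [2] showed that $o(d)$ samples can suffice. We sharpen their bound for Gaussian data and prove a matching lower bound. We know of no earlier matching lower bound in this model.
- **The cost of testing heterogeneity.** At a small fixed smoothing width $\sigma$, deciding between $JS=0$ and $JS\ge0.4$ takes $d^{1-\Theta(\sigma)}$ samples in the worst case. For $d^{-1/2}\le\sigma\le1/\log d$, it takes $\Theta(d/(\sigma^2\log^2d))$.
- **Which differences are visible.** For $n\le d^{1-\delta}$, we characterize the pairs of spectra in $[1,K]$ that are asymptotically indistinguishable. Only finitely many moments matter.

Upper and lower bounds come from one variance estimate. The upper bounds apply it to the samples. The lower bounds apply it to the *eigendirections*, with the roles of $n$ and $d$ exchanged.

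We do not dispute the experiments in [1]. Our results show that a small batch can detect differences in the first two moments, while no dimension-free batch size certifies that two spectra are similar.

## 2 Problem Settings and Initial Attempts

### 2.1 Problem Settings

**Notations.** Fix $K>1$. Let $\mathcal H_K$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[1,K]$. The spectrum of $H$ is $\mu_H=\frac1d\sum_i\delta_{\lambda_i(H)}$, and $\mu_\lambda$ is defined likewise for a vector $\lambda$. We write $W_1$ for Wasserstein distance, $\mathrm{TV}\in[0,1]$ for total variation distance, and $(N)_r=N(N-1)\cdots(N-r+1)$. Logarithms are natural. Constants $c,C,d_0>0$ depend only on $K$ unless stated otherwise.

As in [1], spectra are blurred by a Gaussian: $\mu^\sigma=\mu*\mathcal N(0,\sigma^2)$. We put
$$JS_\sigma(\mu,\nu)=\tfrac12\mathrm{KL}(\mu^\sigma\|m)+\tfrac12\mathrm{KL}(\nu^\sigma\|m),\qquad m=\tfrac12(\mu^\sigma+\nu^\sigma).$$
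This lies in $[0,\log2]$. The values tabulated in [1] exceed $\log 2$, so their normalization differs. Our hard pair has $\mathrm{TV}(\mu^\sigma,\nu^\sigma)\ge0.9$, so the obstruction is not tied to our normalization.

**Setups.** An example is $x=(x^{(1)},x^{(2)})$, with independent blocks $x^{(l)}\sim\mathcal N(0,H_l)$ and $H_l\in\mathcal H_K$. Its loss is $\frac12(x^\top w)^2$. The population loss is then $\frac12w^\top Hw$ with $H=\operatorname{diag}(H_1,H_2)$.

A procedure sees $n$ independent examples. In particular, it can compute every loss, gradient and Hessian-vector product on the batch.

For $\lambda\in[1,K]^d$, let $P^n_\lambda$ be the law of $n$ samples from $\mathcal N(0,O\operatorname{diag}(\lambda)O^\top)$. Here $O$ is a single Haar orthogonal matrix, hidden from the procedure.

### 2.2 The Batch Hessian Does Not Settle the Question

If $n<d$, both blocks of the batch Hessian have at least $d-n$ zero eigenvalues. Their $JS_\sigma$ is therefore at most $(n/d)\log2$, whatever the population spectra are.

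This rules out only the plug-in estimate. Better estimators are consistent with $n=o(d)$ [2], so a lower bound has to control the whole law of the batch.

## 3 Main Results

### 3.1 A Batch Has a Sharp Spectral Resolution

Define
$$\varepsilon_{n,d}=\frac{\log(1+\sqrt{d/n})}{\log d}.$$

**Theorem 1.** (Estimating one block.) For $d\ge d_0$ and $1\le n\le d^2$,
$$c\,\varepsilon_{n,d}\le\inf_{\hat\mu}\sup_{H\in\mathcal H_K}\mathbb E\,W_1(\hat\mu,\mu_H)\le C\,\varepsilon_{n,d},$$
where $\hat\mu$ ranges over all estimators based on $n$ samples from $\mathcal N(0,H)$.

One might hope that merely comparing two spectra is easier. In the worst case it is not.

**Theorem 2.** (Testing heterogeneity.) Let $d\ge d_0$ and $1\le n\le d^2$. For $H_1,H_2\in\mathcal H_K$, consider testing
$$\mu_{H_1}=\mu_{H_2}\qquad\text{against}\qquad JS_\sigma(\mu_{H_1},\mu_{H_2})\ge0.4.$$

1. If $0<\sigma\le c\,\varepsilon_{n,d}$, the two worst-case error probabilities of any test sum to at least $1-1/d$.
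2. If $\sigma\ge C\varepsilon_{n,d}$, some test has both error probabilities at most $0.01$.

The equation $\varepsilon_{n,d}=\tau$ is equivalent to $n=d/(d^\tau-1)^2$. This gives the following batch sizes.

| Smoothing width | Worst-case batch size |
|---|---|
| $1/\log d\ll\sigma\le c$ | $d^{1-\Theta(\sigma)}$ |
| $\sigma\asymp1/\log d$ | $\Theta(d)$ |
| $d^{-1/2}\le\sigma\le1/\log d$ | $\Theta\big(d/(\sigma^2\log^2d)\big)$ |

### 3.2 Small Batches See Only Low Moments

The next result applies to every pair of spectra in $[1,K]$.

**Theorem 3.** (Any two spectra.) Fix $\delta\in(0,1)$ and put $R=\lceil6/\delta\rceil$. There are $C,d_0$, depending on $K$ and $\delta$, with the following property. For $d\ge d_0$, $R\le n\le d^{1-\delta}$ and $\lambda,\lambda'\in[1,K]^d$, define
$$s=\max_{1\le r<R}\Big(\frac nd\Big)^{r/2}\Big|\sum_i\lambda_i^r-\sum_i(\lambda_i')^r\Big|.$$
Then
$$\frac{s^2}{s^2+C}\le\mathrm{TV}(P^n_\lambda,P^n_{\lambda'})\le C\Big(s+\frac1d\Big).$$
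In particular, as $d\to\infty$, the total variation tends to zero if and only if $s\to0$.

**Corollary 4.** (One threshold per moment.) Let $\mu\ne\nu$ be fixed probability measures on $[1,K]$, and let $k$ be the order of their first differing moment. Let $\lambda_i,\lambda'_i$ be their quantiles at level $(i-\frac12)/d$, and let $d\to\infty$.

1. If $k\ge3$, then $\mathrm{TV}(P^n_\lambda,P^n_{\lambda'})$ tends to $0$ when $n/d^{1-2/k}\to0$, and to $1$ when $n/d^{1-2/k}\to\infty$.
2. If $k\le2$, some $n$ independent of $d$ gives total variation at least $0.99$ for all large $d$.

> **Observation.** In this model, a batch of dimension-free size sees the mean and variance of a limiting blockwise spectrum. The third moment needs $d^{1/3}$ samples, the fourth needs $d^{1/2}$, and the fifth needs $d^{3/5}$.

The proofs are in Appendix C.

## 4 Case Study of Hidden Heterogeneity

**Case 1: Interlaced spectra.** Fix an integer $k\ge2$ and a width $0<\alpha\le K-1$. For $\theta\in[0,\pi]$, let $\lambda(\theta)$ contain each of
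$$1+\frac\alpha2\Big(1+\cos\frac{\theta+2\pi j}{k}\Big),\qquad j=1,\dots,k,\tag{1}$$
with multiplicity $\lfloor0.99d/k\rfloor$. Its remaining entries equal $1$. As $\theta$ varies, the eigenvalues move but their first $k-1$ moments stay fixed. The endpoints of this path give the lower bounds in Theorems 1 and 2.

**Proposition 5.** For $d\ge d_0$ and $1\le n\le d^2$, one can choose $k,\alpha$ so that $\lambda=\lambda(0)$ and $\lambda'=\lambda(\pi)$ satisfy
$$\mathrm{TV}(P^n_\lambda,P^n_{\lambda'})\le1/d,\qquad W_1(\mu_\lambda,\mu_{\lambda'})\ge c\,\varepsilon_{n,d},$$
and $\mathrm{TV}(\mu_\lambda^\sigma,\mu_{\lambda'}^\sigma)\ge0.9$ for every $0<\sigma\le c\,\varepsilon_{n,d}$.

**Case 2: Bulks at different scales.** Hidden heterogeneity need not be fine-grained. Fix $M>1$ and $k\ge3$. Let $\ell_1,\dots,\ell_k$ be the Lagrange basis for the nodes $t_j=K(k+j)/(2k)$, and put
$$\mu=0.99\,\delta_1+\sum_j\frac{0.01}k\delta_{t_j},\qquad
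\nu=0.99\,\delta_M+\sum_j\Big(\frac{0.01}k+0.99\big(\ell_j(1)-\ell_j(M)\big)\Big)\delta_{t_j}.$$
Each $\ell_j(t)$ is a fixed polynomial in $t/K$, so all weights are positive once $K=K(M,k)$ is large. By Lagrange interpolation, $\mu$ and $\nu$ agree on polynomials of degree below $k$.

Thus 99% of the eigenvalues of one block can be $M$ times larger than 99% of those of the other. By Corollary 4, a batch of size $o(d^{1-2/k})$ still cannot tell this from equal spectra.

## 5 Conclusion

For Gaussian least squares with spectra in a fixed interval, we determined how far the batch in a spectral heterogeneity test can be reduced. Differences in mean and variance are cheap to detect, while resolving the shape of a spectrum takes a batch nearly as large as the block.

Our constants depend on $K$, and we make no claim about the running time of the optimal estimator. Hessians of real networks may have additional structure, such as Kronecker factors, that makes the task easier. A guarantee for $JS^0$ at a fixed batch size would have to use assumptions beyond those made here.

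## References

[1] Y. Zhang, C. Chen, T. Ding, Z. Li, R. Sun, Z.-Q. Luo. Why Transformers need Adam: A Hessian perspective. NeurIPS, 2024.

[2] W. Kong, G. Valiant. Spectrum estimation from samples. Ann. Statist., 2017.

[3] N. El Karoui. Spectrum estimation for large dimensional covariance matrices using random matrix theory. Ann. Statist., 2008.

[4] P. Tarrago. Spectral deconvolution of unitarily invariant matrix models. Preprint, 2020.

[5] Y. Li, D. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. RANDOM, 2016.

[6] S. Bubeck, J. Ding, R. Eldan, M. Rácz. Testing for high-dimensional geometry in random graphs. Random Structures Algorithms, 2016.

[7] M. Brennan, G. Bresler, B. Huang. Threshold for detecting high dimensional geometry in anisotropic random geometric graphs. Random Structures Algorithms, 2024.

[8] D. Chételat, M. Wells. The middle-scale asymptotics of Wishart matrices. Ann. Statist., 2019.

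[9] M. Fanizza, R. O'Donnell, C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

[10] Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.

[11] C. Musco, C. Musco, R. Shah, J. Urschel, N. West. Spectral density estimation for normal matrices. arXiv:2605.31430.

[12] C. Musco, C. Musco, L. Rosenblatt, A. V. Singh. Sharper bounds for Chebyshev moment matching, with applications. COLT, 2025.

[13] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields, 1999.

[14] V. Grinberg, S. Sevast'yanov. Value of the Steinitz constant. Funct. Anal. Appl., 1980.

[15] J. Lin. Divergence measures based on the Shannon entropy. IEEE Trans. Inform. Theory, 1991.

## A Related Works

**Estimating a spectrum from samples.** Random matrix methods recover a population spectrum when $n$ is proportional to $d$ [3]. Free deconvolution reduces related problems to classical deconvolution, where logarithmic rates are natural [4].

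The closest work is by Kong and Valiant [2]. They estimate the $k$-th moment from $O_k(d^{1-2/k})$ samples by averaging cycles in the Gram matrix, under weaker distributional assumptions than ours. Their variance bound carries a factor $k^{O(k)}$, which leads to error $O(\log\log d/\log d)$ at $n=d$. Our estimator symmetrizes theirs, and our analysis removes this factor.

**Lower bounds.** For multiplicative estimation of a single moment, the exponent $1-2/k$ follows from sketching lower bounds [2, 5]. Those hard instances differ by one outlier, so they do not separate limiting spectral distributions.

The threshold $d^{1/3}$ is the known transition between Wishart and Gaussian matrices [6, 7]. Chételat and Wells [8] found the higher exponents as transitions in approximations of the isotropic Wishart law. Theorem 3 shows that they govern testing between arbitrary spectra in $[1,K]$.

**Other observation models.** Recent work proves nearly quadratic lower bounds for estimating the spectrum of a quantum state [9, 10]. At high accuracy, the bound $d^2/(\varepsilon^2\log^2d)$ of [10] has the same shape as ours. Lower bounds for matrix-vector queries [11] concern access to the exact matrix. We use none of these results.

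**Borrowed tools.** Moment matching is a classical route to lower bounds [13]. Interlaced Chebyshev nodes are used in [2] to show that $k$ moments give only accuracy of order $1/k$. Inequality (8) is due to [12]. The loop count in Lemma 6 is standard in the study of real Wishart moments.

## B More Preliminaries

### B.1 Standard Facts

Pinsker's inequality, Lin's bound [15], and the bound on the total variation between shifted Gaussians give
$$\tfrac12\mathrm{TV}(\mu^\sigma,\nu^\sigma)^2\le JS_\sigma(\mu,\nu)\le(\log2)\,\mathrm{TV}(\mu^\sigma,\nu^\sigma)\le\frac{(\log2)\,W_1(\mu,\nu)}{\sigma\sqrt{2\pi}}.\tag{2}$$

We also use two classical results.

- **Jackson's theorem.** For each $k\ge1$, there is an even nonnegative trigonometric polynomial of degree at most $k$ and integral one with the following property. Convolution with it changes any $2\pi$-periodic 1-Lipschitz function by $O(1/k)$ uniformly.
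- **Steinitz lemma** [14]. In an $m$-dimensional normed space, vectors of norm at most one that sum to zero can be ordered so that every partial sum has norm at most $m$.

### B.2 One Variance Estimate

For $1\le r\le N$, define
$$b_r(m,N)=\left(\frac{2r\,m(m+2)\cdots(m+2r-2)}{(N)_r}\right)^{1/2}.$$
Directly from the definition,
$$b_r(m,N)\le C_r(m/N)^{r/2},\qquad b_r(m,N)\le(8m/N)^{r/2}\ \text{ if }r\le\tfrac12\min(m,N).\tag{3}$$

**Lemma 6.** Let $g_1,\dots,g_N$ be independent $\mathcal N(0,I_m)$ vectors, and put $Y_s=g_sg_s^\top-I$. For $1\le r\le N$ and any array $\omega:[m]^r\to[-1,1]$, let
$$Z=\frac1{(N)_r}\sum_{s_1,\dots,s_r\text{ distinct}}\ \sum_{i\in[m]^r}\omega(i)\,(Y_{s_1})_{i_1i_2}(Y_{s_2})_{i_2i_3}\cdots(Y_{s_r})_{i_ri_1}.$$
Then $\mathbb EZ=0$ and $\mathbb EZ^2\le b_r(m,N)^2$.

*Proof.* The $Y_s$ are independent and centered, so $\mathbb EZ=0$. For the same reason, a term of $Z^2$ has zero mean unless its two tuples of sample indices are permutations of each other. Also,
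$$\mathbb E[Y_{ab}Y_{a'b'}]=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}\ge0,$$
so it suffices to treat $\omega\equiv1$.

The cyclic product has $2r$ index slots. Let $E$ be the perfect matching that pairs the two slots of each factor. Let $V$ pair the slots that carry the same summation variable. Their union is one alternating cycle.

Choose a permutation of the factors and, for each factor, one of the two covariance terms. This is the same as choosing a bijection $h$ of the slots that preserves $E$. Summing over the indices then gives $m^{\operatorname{loops}(V,hV)}$, where loops are the components of $V\cup hV$. Hence
$$\mathbb EZ^2=\frac1{(N)_r}\sum_hm^{\operatorname{loops}(V,hV)}.$$
A bijection preserving both $E$ and $V$ is determined by the image of one slot. So each matching occurs as $hV$ at most $2r$ times.

Finally, summing over all perfect matchings $V'$,
$$\sum_{V'}m^{\operatorname{loops}(V,V')}=m(m+2)\cdots(m+2r-2).$$
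Indeed, $V'$ joins a fixed slot either to its $V$-partner, which closes a loop, or to one of $2r-2$ other slots. Contracting that edge leaves the same sum for $r-1$. ∎

### B.3 Applying It to the Samples

**Lemma 7.** Let $f$ be a polynomial of degree $k\le n$, and put $M_j=\max_{[1,K]}|f^{(j)}|$. There is an unbiased estimator $\hat T_f$ of $\operatorname{tr}f(H)$ such that, for every $H\in\mathcal H_K$,
$$\operatorname{Var}(\hat T_f)^{1/2}\le\sum_{j=1}^k\frac{K^jM_j}{j!}\,b_j(d,n).$$

*Proof.* For $f(t)=t^r$ with $r\ge1$, average $\operatorname{tr}(x_{s_1}x_{s_1}^\top\cdots x_{s_r}x_{s_r}^\top)$ over ordered tuples of distinct samples. Put $\hat T_1=d$ and extend linearly. The estimator is orthogonally invariant, so we may take $H=\operatorname{diag}(\lambda)$.

Write $x_sx_s^\top=H+\tilde Y_s$, where $\tilde Y_s=H^{1/2}Y_sH^{1/2}$, and expand the product. The term with no random factor is $\operatorname{tr}H^r$. A term with $j\ge1$ random factors is an average, over distinct $j$-tuples, of
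$$\operatorname{tr}(H^{e_1}\tilde Y_{s_1}H^{e_2}\cdots H^{e_j}\tilde Y_{s_j}),\qquad e_1+\dots+e_j=r-j.$$
Each exponent vector occurs $e_1+1$ times, since $e_1$ can be split between the two ends of the product. The average is invariant under cyclic shifts of the exponents. We may therefore replace the weight $e_1+1$ by its cyclic mean $r/j$.

The terms with $j$ random factors thus form a statistic as in Lemma 6, with array
$$\lambda_{i_1}\cdots\lambda_{i_j}\,\frac rj\sum_{e}\lambda_{i_1}^{e_1}\cdots\lambda_{i_j}^{e_j}
=\frac{\lambda_{i_1}\cdots\lambda_{i_j}}j\,f'[\lambda_{i_1},\dots,\lambda_{i_j}],$$
where brackets denote a divided difference. By linearity, the right-hand expression is the array for every $f$. By the mean value theorem for divided differences, its modulus is at most $K^jM_j/j!$. Lemma 6 and the triangle inequality in $L^2$ finish the proof. ∎

### B.4 Applying It to the Eigendirections

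Under $P_\lambda^n$, the $d\times n$ data matrix $X$ is invariant under left rotations. Its Gram matrix has the law of
$$G_\lambda=\sum_{i=1}^d\lambda_ig_ig_i^\top,\qquad g_i\sim\mathcal N(0,I_n)\text{ independent}.$$
Given $X^\top X=G$, the matrix $X$ is a Haar rotation of any $d\times n$ matrix with Gram matrix $G$. This conditional law does not involve $\lambda$. Hence $\mathrm{TV}(P_\lambda^n,P_{\lambda'}^n)$ equals the total variation between $G_\lambda$ and $G_{\lambda'}$.

**Transforms.** A finite signed measure $\rho$ on positive semidefinite $n\times n$ matrices is determined by its Laplace transform
$$F(\Xi)=\int e^{-\operatorname{tr}(\Xi G)/2}\,d\rho(G),\qquad\Xi\succeq0.$$
Write $\|F\|$ for the total mass of $|\rho|$. Convolution gives $\|F_1F_2\|\le\|F_1\|\|F_2\|$. The norm of a mixture is at most the corresponding integral of the norms.

For $a\in[0,\infty)^d$, put
$$\varphi=\det(I+\Xi)^{-1/2},\qquad U=(I+\Xi)^{-1}-I\preceq0,\qquad D_a=\prod_i\det(I-a_iU)^{-1/2}.$$
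Here $\varphi$ is the transform of $gg^\top$, so $\|\varphi\|=1$. Since $I+(1+a_i)\Xi=(I+\Xi)(I-a_iU)$, the transform of $G_\lambda$ is $\varphi^dD_a$ with $a_i=\lambda_i-1$. Consequently,
$$\mathrm{TV}(P^n_\lambda,P^n_{\lambda'})=\tfrac12\|\varphi^dD_a-\varphi^dD_{a'}\|.\tag{4}$$

**Lemma 8.** Let $N\ge r\ge1$ and $q\ge\min(n,\#\{i:a_i\ne0\})$ be integers. Then:

- (a) $\|\varphi^N\operatorname{tr}U^r\|\le b_r(n,N)$;
- (b) $\|\varphi^qD_a\|=1$;
- (c) $\|\varphi^{q+N}D_a\operatorname{tr}(U^r(I-a_iU)^{-1})\|\le n\,b_r(n,N)$ for every $i$.

*Proof.* (a) Gaussian integration gives $\mathbb E[(gg^\top-I)e^{-g^\top\Xi g/2}]=\varphi U$. Take $N$ independent Gaussian vectors in $\mathbb R^n$. Let $\mathbf Z$ be the average of the matrix product $Y_{s_1}\cdots Y_{s_r}$ over distinct tuples. By independence,
$$\mathbb E\big[\mathbf Z\,e^{-\sum_sg_s^\top\Xi g_s/2}\big]=\varphi^NU^r.$$
So $\varphi^N\operatorname{tr}U^r$ is the transform of the signed measure
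$$A\longmapsto\mathbb E\Big[\operatorname{tr}\mathbf Z\cdot\mathbf 1\Big\{\sum_sg_sg_s^\top\in A\Big\}\Big].$$
Its norm is at most $\mathbb E|\operatorname{tr}\mathbf Z|\le b_r(n,N)$ by Lemma 6.

For a fixed vector $v$, the variable $v^\top\mathbf Zv$ has the law of $|v|^2\mathbf Z_{11}$. Lemma 6 with $\omega=\mathbf 1\{i_1=1\}$ therefore also gives
$$\|\varphi^Nv^\top U^rv\|\le|v|^2\,b_r(n,N).\tag{5}$$

(b) The transform of $(g+v)(g+v)^\top$ is $\varphi\,e^{v^\top Uv/2}$. Hence $\varphi^qe^{\operatorname{tr}(\Omega U)/2}$ is the transform of a probability measure whenever $\Omega\succeq0$ has rank at most $q$.

Take $\Omega=\sum_ia_iv_iv_i^\top$ with independent $v_i\sim\mathcal N(0,I_n)$. Its rank is at most $q$, and $\mathbb Ee^{\operatorname{tr}(\Omega U)/2}=D_a$. Averaging proves (b).

(c) The function in question equals
$$\mathbb E\Big[\big(\varphi^Nv_i^\top U^rv_i\big)\big(\varphi^qe^{\operatorname{tr}(\Omega U)/2}\big)\Big].$$
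Apply (5) and $\mathbb E|v_i|^2=n$. ∎

**Moving the spectrum.** Let $a(t)$ be a piecewise smooth path, with power sums $p_r(t)=\sum_ia_i(t)^r$. We have $\partial_{a_i}\log D_a=\frac12\operatorname{tr}(U(I-a_iU)^{-1})$. A finite geometric expansion gives, for every $R\ge2$, the exact identity
$$\dot D_a=D_a\Big(\sum_{r=1}^{R-1}\frac{\dot p_r}{2r}\operatorname{tr}U^r+\Gamma\Big),\qquad
\Gamma=\frac12\sum_i\dot a_i\,a_i^{R-1}\operatorname{tr}\big(U^R(I-a_iU)^{-1}\big).\tag{6}$$
The measures constructed in Lemma 8 depend measurably on $a$, so their norm bounds can be integrated along the path.

## C Proofs

### C.1 Proof of Proposition 5

We may assume $n\ge\sqrt d$. For smaller $n$, use the pair built for $n'=\lceil\sqrt d\rceil$. Discarding samples cannot increase total variation, and $\varepsilon_{n',d}\ge1/5\ge\varepsilon_{n,d}/5$ for large $d$.

**Step 1: parameters.** Put $x=\sqrt{d/n}$ and $\alpha_0=\min(K-1,1/100)$. Choose
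$$\alpha=\alpha_0\min(1,x),\qquad\Lambda=\log\big(e\max(1,x^2)\big),\qquad k=\lceil100\log d/\Lambda\rceil.$$
For large $d$ we have $1\le\Lambda\le\log d$, so $100\le k\le101\log d/\Lambda$. Since $\min(1,x)\Lambda\ge\log(1+x)$,
$$\alpha/k\ge\alpha_0\,\varepsilon_{n,d}/101.\tag{7}$$
Let $q=k\lfloor0.99d/k\rfloor$ be the number of moving eigenvalues, and let $N=d-q$. For large $d$, we have $q\ge0.98d$, $N\ge d/100$ and $k\le\frac12\min(n,N)$.

**Step 2: the batches are close.** Put $a_i(\theta)=\lambda_i(\theta)-1$. The mean of a trigonometric polynomial of degree below $k$ over $k$ equally spaced angles does not depend on their offset. Thus $\dot p_r=0$ for $r<k$, and only $\Gamma$ remains in (6) with $R=k$.

We have $0\le a_i\le\alpha$ and $|\dot a_i|\le\alpha/(2k)$. Integrating over $\theta\in[0,\pi]$ and using (4), Lemma 8(c) and (3),
$$\mathrm{TV}(P^n_\lambda,P^n_{\lambda'})\le\frac\pi{8k}\,dn\,\alpha^kb_k(n,N)\le dn\Big(\frac{800\alpha^2n}d\Big)^{k/2}.$$
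The expression in parentheses is at most $0.08\min(1,x^{-2})\le e^{-\Lambda}$. The total variation is therefore at most $d^3d^{-50}\le1/d$.

**Step 3: the spectra are far apart.** Consider the decreasing nodes
$$t_j=1+\tfrac\alpha2\big(1+\cos(\pi j/k)\big),\qquad0\le j\le k.$$
The moving eigenvalues of $\lambda$ lie at even nodes, and those of $\lambda'$ lie at odd nodes. All others lie at $t_k=1$. Let
$$S=\{t_j:\ j\text{ even},\ \sin(\pi j/k)\ge1/20\}.$$
At most $0.032k+2\le0.052k$ of the angles $2\pi j/k$ have sine smaller than $1/20$ in modulus. Hence $\mu_\lambda(S)\ge0.98\cdot0.948>0.92$.

If $\sin\psi\ge1/20$, then
$$|\cos\psi-\cos(\psi\pm\pi/k)|=2\sin\frac\pi{2k}\,\Big|\sin\Big(\psi\pm\frac\pi{2k}\Big)\Big|\ge\frac2k\Big(\frac1{20}-\frac\pi{200}\Big)\ge\frac1{20k}.$$
So $S$ has distance at least $\eta=\alpha/(40k)$ from the support of $\mu_{\lambda'}$. It follows that $W_1(\mu_\lambda,\mu_{\lambda'})\ge0.92\eta$.

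Now let $\sigma\le\eta/6$. The open $\eta/2$-neighborhood of $S$ has mass at least $0.92\cdot0.997$ under $\mu_\lambda^\sigma$, and at most $0.003$ under $\mu_{\lambda'}^\sigma$. The difference exceeds $0.9$. By (7), $\eta\ge c\,\varepsilon_{n,d}$. ∎

### C.2 Proof of Theorem 1

**Lower bound.** For the pair in Proposition 5 and any estimator, the triangle inequality gives
$$\mathbb E_{P^n_\lambda}W_1(\hat\mu,\mu_\lambda)+\mathbb E_{P^n_{\lambda'}}W_1(\hat\mu,\mu_{\lambda'})\ge(1-1/d)\,W_1(\mu_\lambda,\mu_{\lambda'}).$$
Each expectation is an average of risks over $\mathcal H_K$. This proves the lower bound.

**Upper bound.** Write $\varepsilon=\varepsilon_{n,d}$ and $k=\lfloor1/(48\varepsilon)\rfloor$. If $k=0$, any measure on $[1,K]$ has error at most $K\le48K\varepsilon$.

Otherwise $\varepsilon\le1/48$, which forces $n\ge d^{23/24}$. Also, $n\le d^2$ gives $\varepsilon\ge1/(2\sqrt d\log d)$. Thus $k\le\frac12\min(n,d)$ for large $d$.

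*Step 1: estimating Chebyshev moments.* For $1\le r\le k$, let $f_r(t)=T_r(t/(2K))$, where $T_r(z)=\cos(r\arccos z)$. On the disc $|z|\le3/4$, the derivative of $\arccos$ has modulus below $2$. Hence $|T_r(z)|\le e^{2k|z-u|}$ on this disc, for every real $u$ with $|u|\le1/2$.

For $j\le k$, Cauchy's estimate with radius $j/(4k)$ gives $|T_r^{(j)}(u)|/j!\le e^{j/2}(4k/j)^j$. So $K^jM_j/j!\le(4k/j)^j$ for $f_r$. By Lemma 7, (3) and $(k/j)^j\le\binom kj$,
$$\operatorname{Var}(\hat T_{f_r})^{1/2}\le\sum_{j=1}^k\binom kj\big(12\sqrt{d/n}\big)^j\le\big(1+\sqrt{d/n}\big)^{12k}\le d^{1/4}.$$

*Step 2: from moments to a measure.* For probability measures $\mu,\nu$ on $[1,K]$,
$$W_1(\mu,\nu)\le\frac Ck+C\bigg(\sum_{r=1}^k\frac1{r^2}\Big(\int f_r\,d(\mu-\nu)\Big)^2\bigg)^{1/2}.\tag{8}$$
To see this, let $h$ be 1-Lipschitz. The function $\psi\mapsto h(2K\cos\psi)$ is even and $2K$-Lipschitz. By Parseval's identity, its cosine coefficients satisfy $\sum_rr^2c_r^2\le8K^2$. Jackson's kernel changes the function by $O(K/k)$, removes the coefficients above $k$, and does not increase the moduli of the others. Cauchy–Schwarz and Kantorovich duality now give (8).

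Choose a probability measure $\hat\mu$ on $[1,K]$ that minimizes
$$\sum_{r=1}^k\frac1{r^2}\Big(\int f_r\,d\hat\mu-\frac{\hat T_{f_r}}d\Big)^2.$$
Since $\mu_H$ is a candidate, the sum in (8) for $(\hat\mu,\mu_H)$ is at most four times this objective at $\mu_H$. By Step 1, its expectation is $O(d^{-3/2})$. Therefore
$$\mathbb EW_1(\hat\mu,\mu_H)\le C/k+Cd^{-3/4}\le C'\varepsilon.\qquad∎$$

### C.3 Proof of Theorem 2

For part 1, take $\lambda,\lambda'$ from Proposition 5. Give the first block spectrum $\lambda$. Give the second block spectrum $\lambda$ under the null and $\lambda'$ under the alternative. Rotate the two blocks by independent Haar matrices.

By (2), the alternative has $JS_\sigma\ge0.9^2/2>0.4$. The two laws of the batch are $P_\lambda^n\otimes P_\lambda^n$ and $P_\lambda^n\otimes P_{\lambda'}^n$. They are within $1/d$ in total variation, which proves part 1.

For part 2, inequality (2) shows that every alternative has $W_1(\mu_{H_1},\mu_{H_2})\ge\sigma$. Estimate both spectra as in Theorem 1, and reject when $W_1(\hat\mu_1,\hat\mu_2)>\sigma/2$. A wrong answer requires the two estimation errors to sum to at least $\sigma/2$. By Markov's inequality, this has probability $O(\varepsilon_{n,d}/\sigma)$. ∎

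### C.4 Proof of Theorem 3

Constants now depend on $K$ and $\delta$. Put $\gamma=n/d$.

**Left inequality.** Let $r$ attain the maximum defining $s$, and let $\hat T$ be the estimator of Lemma 7 for $f(t)=t^r$. Its means under $P=P_\lambda^n$ and $P'=P_{\lambda'}^n$ differ by $\Delta=s\gamma^{-r/2}$. By (3), its variances $v,v'$ are at most $C\gamma^{-r}$.

Let $m$ be the midpoint of the two means. By Cauchy–Schwarz,
$$\Delta^2=\Big(\int(\hat T-m)\,d(P-P')\Big)^2\le\Big(v+v'+\frac{\Delta^2}2\Big)\cdot2\,\mathrm{TV}(P,P').$$
Rearranging gives the claim.

**Right inequality.** We move the eigenvalues one at a time, in an order that keeps their power sums close to a straight line. We then cancel the deviation from that line.

*Step 1: the path.* Put $a_i=\lambda_i-1$, $a'_i=\lambda'_i-1$, and $\Delta_r=\sum_i\big((a'_i)^r-a_i^r\big)$. The binomial theorem and $\gamma\le1$ give $|\Delta_r|\gamma^{r/2}\le2^rs$ for $r<R$.

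The vectors
$$\big((a_i')^r-a_i^r-\Delta_r/d\big)_{1\le r<R},\qquad i=1,\dots,d,$$
have bounded norm and sum to zero. Relabel them in the order given by the Steinitz lemma. During the time interval $[(i-1)/d,\,i/d]$, move coordinate $i$ linearly from $a_i$ to $a_i'$.

Set $e_r(t)=p_r(t)-p_r(0)-t\Delta_r$. For $r<R$, we then have
$$e_r(0)=e_r(1)=0,\qquad|e_r|\le C,\qquad|\dot e_r|\le Cd,\qquad\sum_i|\dot a_i|\le Cd.$$

*Step 2: the correction.* Define
$$E_t=\sum_{r=1}^{R-1}\frac{e_r(t)}{2r}\operatorname{tr}U^r,\qquad
B=\sum_{r=1}^{R-1}\frac{\Delta_r}{2r}\operatorname{tr}U^r,\qquad
Q_t=\sum_{j=0}^{R-1}\frac{(-E_t)^j}{j!},$$
and put $\Psi_t=\varphi^dD_{a(t)}Q_t$. Since $Q_0=Q_1=1$, the endpoints $\Psi_0,\Psi_1$ are the two transforms in (4).

Identity (6) reads $\dot D=D(\dot E+B+\Gamma)$. Also, $\dot Q=-\dot E\,\big(Q-(-E)^{R-1}/(R-1)!\big)$. The terms $\dot EQ$ cancel, leaving
$$\dot\Psi=\varphi^dD\Big(BQ+\Gamma Q+\dot E\,\frac{(-E)^{R-1}}{(R-1)!}\Big).\tag{9}$$

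*Step 3: the norms.* Let $N=\lfloor(d-n)/R\rfloor$. For large $d$, we have $N\ge\max(R,d/(4R))$. Lemma 8 with $q=n$, together with (3), gives
$$\|\varphi^nD\|=1,\qquad\|\varphi^NE\|\le C\sqrt\gamma,\qquad\|\varphi^N\dot E\|\le Cd\sqrt\gamma,$$
$$\|\varphi^NB\|\le Cs,\qquad\|\varphi^{n+N}D\,\Gamma\|\le Cdn\gamma^{R/2}.$$
In particular, $\|\varphi^{(R-1)N}Q\|\le C$.

Since $n+RN\le d$, the factor $\varphi^d$ in (9) supplies the powers of $\varphi$ needed for each of the three products. Unused powers have norm one. Thus
$$\|\dot\Psi_t\|\le C\big(s+dn\gamma^{R/2}+d\gamma^{R/2}\big).$$
Finally, $dn\gamma^{R/2}\le d^{2-\delta R/2}\le1/d$. Integrating over $t\in[0,1]$ and using (4) completes the proof. ∎

### C.5 Proof of Corollary 4

Quantile functions are monotone, so comparing a Riemann sum with its integral gives
$$\Big|\sum_i\lambda_i^r-\sum_i(\lambda'_i)^r-d\int t^r\,d(\mu-\nu)\Big|\le2K^r.$$
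The difference of the $r$-th power sums is therefore $O(1)$ for $r<k$, of order $d$ for $r=k$, and $O(d)$ for each fixed $r>k$.

Suppose $k\ge3$, and apply Theorem 3 with $\delta=1/k$, so that $R=6k$. Total variation is nondecreasing in $n$, so in both limits we may assume $R\le n\le d^{1-1/k}$. With constants depending on $\mu$ and $\nu$,
$$c\,d(n/d)^{k/2}\le s\le C\big(\sqrt{n/d}+d(n/d)^{k/2}\big).$$
Since $d(n/d)^{k/2}=(n/d^{1-2/k})^{k/2}$, both limits follow.

If $k\le2$, take $\delta=1/2$. Then $s\ge cn$ for $12\le n\le\sqrt d$ and large $d$. A sufficiently large constant $n$ makes $s^2/(s^2+C)\ge0.99$. ∎
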